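# Expected utility against sample size: a characterization for finite decision problems under priors on densities

Claude

*Autonomous unpublished manuscript*

For a decision problem with finitely many actions, a bounded utility and a prior on densities, let $r_n$ be the expected utility lost by acting on $n$ observations instead of knowing the density. We determine all possible sequences $(r_n)$ when the dominating measure is non-atomic. A non-increasing null sequence occurs if and only if $r_1=0$, or $r_n-r_{Kn}\geqslant K^{-n}$ for some positive integer $K$ and all $n\geqslant1$. If the prior must have full Hellinger support and the best action must be almost surely unique, such a sequence with $r_0>0$ occurs if and only if, for every $\varepsilon>0$, eventually $r_n-r_{\lceil(1+\varepsilon)n\rceil}\geqslant \mathrm e^{-\varepsilon n}$.

*Keywords:* Bayes risk; Doob's theorem; Hellinger support; sample size; secret sharing; value of information

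## 1. Introduction

Lijoi, Prünster and Walker (2004) motivate their version of Doob's (1949) theorem for random densities by a problem of sample size. The expected utility $U(n)$ of a decision based on $n$ observations should converge to the expected utility $\overline U$ under complete information, and their theorem guarantees this. Since $U(n)$ is also non-decreasing, it is natural to ask whether sampling from a density imposes anything else on this sequence. We show that it imposes exactly one further condition.

Let $\lambda$ be a non-zero $\sigma$-finite measure on a Polish space $\mathbb X$, and let $\mathbb F$ be the set of densities with respect to $\lambda$. It carries the Hellinger topology, which is also the $L_1$ topology. Given a random density $\tilde g$ with prior $\Pi$, the observations $X_1,X_2,\ldots$ are independent with density $\tilde g$. Put $\sigma_n=\sigma(X_1,\ldots,X_n)$.

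A *finite decision problem* consists of a prior $\Pi$, a finite set $\mathcal D$ of actions and a bounded measurable utility $U(a,g)$. Define
$$\overline U=\mathrm E\max_aU(a,\tilde g),\qquad U(n)=\mathrm E\max_a\mathrm E\{U(a,\tilde g)\mid\sigma_n\},\qquad r_n=\overline U-U(n).$$
We call $(r_n)_{n\geqslant0}$ the *regret sequence*. It is non-increasing. By Theorem 1 of Lijoi *et al.* (2004), $\tilde g$ is almost surely a function of the whole sequence of observations, so martingale convergence gives $r_n\to0$.

The further condition is that, unless $r_1=0$, there is a positive integer $K$ with
$$r_n-r_{Kn}\geqslant K^{-n}\qquad\text{for all }n\geqslant1.\tag{1}$$
For non-atomic $\lambda$, every non-increasing null sequence satisfying (1) is attained, term by term, in a problem with two actions. Thus there is a problem in which the $n$th observation improves expected utility exactly when $n$ is a power of 2. There is none in which it does so exactly when $n$ is a factorial.

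Lijoi *et al.* (2004) emphasize priors with full Hellinger support. For these, when $r_0>0$ and the best action is almost surely unique, the exact condition becomes
$$\text{for every }\varepsilon>0,\qquad r_n-r_{\lceil(1+\varepsilon)n\rceil}\geqslant \mathrm e^{-\varepsilon n}\quad\text{for all large }n.\tag{2}$$

The sequence $U(n)$ is the basic object of preposterior analysis (Raiffa and Schlaifer 1961), and the value of information is known not to be concave in general (Radner and Stiglitz 1984). Its asymptotic behaviour has been found in particular models. See Chernoff (1952) and Moscarini and Smith (2002) for finitely many densities, and Johnson and Truax (1974) for exponential families. Le Cam (1974) and Mammen (1986) bound the value of additional observations from above under restrictions on dimension. Condition (1) bounds it from below with no such restriction. Arbitrarily slow convergence is familiar in density estimation (Devroye 1983), but results of that kind do not prescribe the values of the risk. An inverse problem in a similar spirit, for posterior probabilities in continuous time, is treated by Campbell and Engelund (2026). We know of no earlier characterization of the sequences $U(n)$.

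The constructions borrow three ideas. The first is Shamir's (1979) sharing of a secret through a random polynomial. The second is the representation of finitely exchangeable laws as signed mixtures of product laws (Kerns and Székely 2006; Janson *et al.* 2016). The third is the imitation of a flat density by a mixture of rough ones, as in the counterexample of Barron *et al.* (1999).

Section 2 proves the characterization by (1), and Section 3 illustrates it. Section 4 treats full Hellinger support. Section 5 closes with some open questions.

## 2. Characterization of regret sequences

The restriction on $(r_n)$ comes from the overlap between densities that call for different actions. Put $\ell(a,g)=\max_bU(b,g)-U(a,g)$. Let $(f_a)_{a\in\mathcal D}$ be independent with law $\Pi$, and set
$$\omega=\int\min_af_a\,\mathrm d\lambda,\qquad \Lambda=\min_a\ell(a,f_a),\qquad \omega^*=\operatorname{ess\,sup}\ \omega\,\mathbb I\{\Lambda>0\}.$$

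**Lemma 1.** *If $\omega^*=0$, then $r_1=0$. If $t\omega^*>1$ and $N=\lceil tn\rceil$, then*
$$\liminf_{n\to\infty}\binom Nn(r_n-r_N)>0.$$

**Proof.** If $\omega^*=0$, Fubini's theorem shows that $\prod_a\int\ell(a,f)f(x)\,\Pi(\mathrm df)=0$ for $\lambda$-almost every $x$. Since $r_1$ is the integral of the smallest factor, $r_1=0$.

For the second assertion, let $a_n$ be a Bayes rule for $n$ observations and put $L(a)=\mathrm E\{\ell(a,\tilde g)\mid\sigma_N\}$. For each $I\subset\{1,\ldots,N\}$ of size $n$,
$$r_n-r_N=\mathrm E\big\{L(a_n(X_I))-\min_aL(a)\big\},$$
and the integrand is non-negative. Let $\mathcal A$ be the $\sigma_N$-measurable set of all the actions $a_n(X_I)$. Summing over $I$ gives
$$\binom Nn(r_n-r_N)+r_N\geqslant\mathrm E\max_{a\in\mathcal A}L(a)\geqslant\frac1{|\mathcal D|}\,\mathrm E\sum_a\ell(a,f_a)P_{f_a}^N(a\in\mathcal A),\tag{3}$$
where $P_f^N$ is the law of a sample of size $N$ from $f$.

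Given $(f_a)$, couple one sample from each $f_a$ so that at each index, independently with probability $\omega$, all samples share a draw from the density proportional to $\min_af_a$. If at least $n$ indices are shared, the action chosen on $n$ of them belongs to $\mathcal A$ for every sample. Hence
$$\sum_aP^N_{f_a}(a\in\mathcal A)\geqslant P\{\operatorname{Bin}(N,\omega)\geqslant n\}.$$
The lower limit of the right-hand side of (3) is therefore at least $|\mathcal D|^{-1}\mathrm E(\Lambda\,\mathbb I\{t\omega>1\})>0$. Since $r_N\to0$, the result follows. □

We now prepare the converse, assuming that $\lambda$ is non-atomic. Passing to an equivalent probability measure and applying the isomorphism theorem (Kechris 1995, Theorem 17.41), we may take $\mathbb X=\{0,1\}^{\mathbb N}$ with fair coin-tossing measure. This preserves Hellinger distances and expected utilities.

A function has *depth* at most $D$ if it depends only on the first $D$ digits. A signed measure on $\mathbb F$ is *simple* if it is carried by finitely many densities of finite depth. For a finite signed measure $\mu$ on $\mathbb F$, with total variation norm $\|\mu\|$, write
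$$m_l(\mu)=\int f^{\otimes l}\mu(\mathrm df),\qquad v_l(\mu)=\|m_l(\mu)\|_1,\qquad\Delta_l(\mu)=v_{l+1}(\mu)-v_l(\mu),$$
where $m_0(\mu)=\mu(\mathbb F)$. Each $v_l$ is a seminorm bounded by $\|\cdot\|$, and $\Delta_l\geqslant0$.

If $\|\mu\|=1$, take $\Pi=|\mu|$ and consider guessing the sign of $\mathrm d\mu/\mathrm d|\mu|$ at $\tilde g$. The smallest probability of error from $l$ observations is
$$\{1-v_l(\mu)\}/2.\tag{4}$$
In particular, $v_l(\mu)\to\|\mu\|$ for every $\mu$. The task is thus to prescribe all the increments $\Delta_l(\mu)$, and the difficulty is to make them vanish where required. For $1\leqslant n\leqslant N$, define
$$\kappa_{n,N}(\mu)=\inf\{\|\nu\|:\ \nu\text{ simple},\ v_n(\mu+\nu)=v_N(\mu+\nu)\}.$$
As a distance to a set, $\kappa_{n,N}$ is 1-Lipschitz on simple measures.

**Lemma 2.** *For simple $\mu$,*
$$\tfrac12\{v_N(\mu)-v_n(\mu)\}\leqslant\kappa_{n,N}(\mu)\leqslant11^N\{v_N(\mu)-v_n(\mu)\}.$$

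**Proof.** The first inequality follows from $|v_l(\mu+\nu)-v_l(\mu)|\leqslant\|\nu\|$.

For the second, let $D$ bound the depths in $\mu$. Write $m=m_N(\mu)$, and let $a$ be the sign of $m_n(\mu)$, taken as $+1$ at zeros. For each $I$ of size $n$,
$$v_N(\mu)-v_n(\mu)=2\int|m|\,\mathbb I\{a(x_I)m(x)<0\}\,\mathrm d\lambda^N.$$
Let $B$ be the symmetric set on which $a(x_I)m(x)<0$ for some $I$. Then $\|m\mathbb I_B\|_1\leqslant2^N\{v_N(\mu)-v_n(\mu)\}$.

The function $m\mathbb I_B$ is a linear combination of symmetrized products of uniform densities on cells of depth $D$, with coefficients of total absolute value $\|m\mathbb I_B\|_1$. By polarization, the average of $u_1\otimes\cdots\otimes u_N$ over all orders of its factors is
$$\frac1{N!}\sum_{\varnothing\ne J\subset\{1,\ldots,N\}}(-1)^{N-|J|}|J|^N\Big(\frac1{|J|}\sum_{i\in J}u_i\Big)^{\otimes N}.$$
The coefficients here have total absolute value at most $(2\mathrm e)^N$. So there is a simple $\nu$ with $m_N(\nu)=-m\mathbb I_B$ and $\|\nu\|\leqslant(4\mathrm e)^N\{v_N(\mu)-v_n(\mu)\}$. Finally, $a(x_1,\ldots,x_n)\,m_N(\mu+\nu)\geqslant0$ everywhere, which implies $v_n(\mu+\nu)=v_N(\mu+\nu)$. □

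The next lemma allows a correction $\nu$ to act only over a chosen range of sample sizes.

**Lemma 3.** *Let $\nu$ be simple, with depths at most $D$, and let $0\leqslant k\leqslant k'$ and $\eta>0$. There are a finite block of digits beyond the $D$th and a simple $\tau$, all of whose densities depend on that block, with the following properties. First, $m_l(\tau)=0$ for $l\leqslant k$. Secondly, for every simple $\mu$ whose densities do not depend on the block,*
$$v_l(\mu+\tau)=\begin{cases}v_l(\mu+\nu)+\|\nu\|,&k<l\leqslant k',\\ v_l(\mu)+2\|\nu\|,&l>k',\end{cases}$$
*up to an error of at most $(1+\|\mu\|)\eta^l$.*

**Proof.** Write $\nu=\sum_{i=1}^pw_i\delta_{h_i}$ with distinct $h_i$. Let $\mathbb K$ be a field whose size $q$ is a large power of 2. Read the $2\log_2q$ digits after the $D$th as a point $(t,y)\in\mathbb K^2$. Choose $2p$ distinct non-zero elements $c_i,c_i'$ of $\mathbb K$.

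Let $\rho_{i,e,c}$ be the law of the random density $h_i\cdot q\,\mathbb I\{y=\pi(t)\}$, where $\pi$ is uniform among the polynomials of degree $e$ with leading coefficient $c$. Put
$$\tau=\sum_iw_i(\rho_{i,k',c_i'}-\rho_{i,k,c_i}).$$
Let $Q_{e,c}$ be the law of $l$ points drawn uniformly from the graph of this random $\pi$, and let $Q$ be the uniform law on $(\mathbb K^2)^l$. Separating the block from the other digits,
$$m_l(\mu+\tau)=m_l(\mu)\otimes Q+\sum_iw_i\,h_i^{\otimes l}\otimes(Q_{k',c_i'}-Q_{k,c_i}).\tag{5}$$

The values of $\pi$ at any $e$ distinct points are independent and uniform. Hence $Q_{e,c}$ is the same for all $(e,c)$ with $e\geqslant l$, which proves the first property. For such $e$ it agrees with $Q$ on samples with distinct abscissae, so $\|Q_{e,c}-Q\|\leqslant l^2/q$.

For $l>e$, let $E_{e,c}$ be the set of samples that have at least $e+1$ distinct abscissae and lie on the graph of a polynomial of degree $e$ with leading coefficient $c$. By uniqueness of interpolation, these sets are disjoint for distinct pairs $(e,c)$ with $c\neq0$. Union bounds give
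$$1-Q_{e,c}(E_{e,c})\leqslant\binom le(e/q)^{l-e},\qquad Q(E_{e,c})\leqslant q^{e-l}.$$
For $e\leqslant k'$ we have $l-e\geqslant l/(k'+1)$. Both bounds are then at most $\epsilon^l$, where $\epsilon=2\{(k'+1)/q\}^{1/(k'+1)}$.

Suppose $l>k'$. In (5), restrict each $Q_{e,c}$ to its own set $E_{e,c}$, and restrict $Q$ to the complement of these $2p$ sets. The terms now have disjoint supports, so their norms add. This gives the asserted value with error at most $4(p\|\mu\|+\|\nu\|)\epsilon^l$.

If $k<l\leqslant k'$, first replace each $Q_{k',c_i'}$ by $Q$, at a total cost of at most $\|\nu\|(k')^2/q$. This turns $\mu$ into $\mu+\nu$. Then argue in the same way with the $p$ sets $E_{k,c_i}$. Since $\epsilon\to0$ as $q\to\infty$, a large $q$ gives the required bound for all $l>k$. □

We use Lemma 3 in two ways. In both, $D$ bounds the depths in a simple measure $\mu$ as well as those in $\nu$, and $\mu$ is replaced by $\mu+\tau$. The existing atoms of $\mu$ keep their masses.

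*Raising at $l$ by $x>0$.* Take $k=k'=l$, and let $\nu$ be a point mass of size $x/2$. Then $\Delta_l$ increases by $x$ and the other increments are unchanged.

*Flattening $[n,N]$.* Take $k=n-1$, $k'=N$ and a simple $\nu$ with $v_n(\mu+\nu)=v_N(\mu+\nu)$. Then $\Delta_n,\ldots,\Delta_{N-1}$ become zero. Each of $\Delta_{n-1}$ and $\Delta_N$ increases by at most $2\|\nu\|$, and the other increments are unchanged.

These descriptions ignore the error in Lemma 3. Given any $\zeta\in(0,1)$, a sufficiently small $\eta$ makes them correct to within $\zeta^{l+1}$ in $\Delta_l$, simultaneously for all $l$. It also ensures that
$$\kappa_{n',N'}(\mu+\tau)\leqslant\kappa_{n',N'}(\mu)+11^{N'}\zeta^{n'}\qquad(k'<n'\leqslant N').\tag{6}$$

To prove (6), let $\nu'$ be admissible in the definition of $\kappa_{n',N'}(\mu)$. Since $-\mu$ is admissible, we may assume $\|\nu'\|\leqslant\|\mu\|$. Compose the densities of $\nu'$ with the map that deletes the block. This map preserves $\lambda$ and leaves the densities of $\mu$ unchanged, so we may also assume that $\nu'$ does not involve the block. Lemma 3, applied to $\mu+\nu'$, gives
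$$v_{N'}(\mu+\nu'+\tau)-v_{n'}(\mu+\nu'+\tau)\leqslant2(1+2\|\mu\|)\eta^{n'}\leqslant\zeta^{n'}.$$
Lemma 2 and the Lipschitz property of $\kappa_{n',N'}$ now yield (6).

**Theorem 1.** *Let $\lambda$ be non-atomic, and let $(r_n)_{n\geqslant0}$ be non-increasing with limit zero. It is the regret sequence of a finite decision problem if and only if $r_1=0$ or (1) holds for some positive integer $K$. The problem can be taken to be a test between two hypotheses of prior probability $1/2$, under a discrete prior, with utility $2r_0$ for a correct answer and 0 otherwise. Necessity holds for every $\lambda$.*

**Proof.** If $r_1>0$, Lemma 1 provides an integer $t$ and $c>0$ with $r_n-r_{tn}\geqslant c\,2^{-tn}$ for all large $n$. In particular, every $r_n$ is positive. For each of the finitely many remaining $n\geqslant1$, $r_n-r_{Kn}\to r_n>0$ as $K\to\infty$. So (1) holds for large $K$.

Conversely, if $r_1=0$, use two densities with disjoint supports. Otherwise put $d_l=(r_l-r_{l+1})/r_0$, so that $\sum_ld_l=1$. By (4), it suffices to find a discrete signed measure $\mu$ with $\mu(\mathbb F)=0$ and $\Delta_l(\mu)=d_l$ for every $l$.

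We first select indices at which $d_l$ is large enough to absorb the cost of flattening. Let $s_1$ be the first $l$ with $d_l>0$. Given $s_j$, put $n=s_j+1$ and let $s_{j+1}$ maximize $d_l$ over $n\leqslant l<Kn$. By (1), $d_{s_{j+1}}\geqslant K^{-n}/(Knr_0)$. Set $b_j=\min(d_{s_j},d_{s_{j+1}})/10$. For some $\beta>0$ and all $j$,
$$s_{j+1}\leqslant K(s_j+1),\qquad b_j\geqslant\beta^{s_j+1}.\tag{7}$$
The rest of the proof uses (1) only through (7). Write
$$\kappa_j=\kappa_{s_j+1,\,s_{j+1}},\qquad\theta_j=1-2^{-j},\qquad\delta_j=\frac{2^{-j-1}\min\{d_l:\ l\leqslant s_j,\ d_l>0\}}{1+4s_j11^{s_j}}.$$
Starting from $\mu_1=0$, we construct simple measures $\mu_j$ such that:

(a) $m_l(\mu_j)=0$ for $l\leqslant s_1$;

(b) $|\Delta_l(\mu_j)-\theta_jd_l|<\delta_j$ for $l<s_j$;

(c) $\Delta_{s_j}(\mu_j)<3d_{s_j}/10$;

(d) $\sup_{i\geqslant j}\kappa_i(\mu_j)/b_i<1$ and $\sup_{i>j}\Delta_{s_i}(\mu_j)/b_i<1$.

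Given $\mu_j$, perform three rounds of operations. We describe their effects without the errors, and choose $\zeta$ afterwards.

First, flatten $[s_j+1,s_{j+1}]$ with $\|\nu\|<b_j$, as (d) allows. The increments strictly between $s_j$ and $s_{j+1}$ vanish. Those at the two ends satisfy
$$\Delta_{s_j}<d_{s_j}/2\leqslant\theta_jd_{s_j},\qquad\Delta_{s_{j+1}}<b_{j+1}+2b_j\leqslant3d_{s_{j+1}}/10.$$

Secondly, flatten $[n,N]$ for each maximal run $d_n=\cdots=d_{N-1}=0$ lying between $s_1$ and $s_j$. By (b) and Lemma 2, this can be done with $\|\nu\|<s_j11^{s_j}\delta_j$. Only indices $l\leqslant s_j$ with $d_l>0$ have their increments increased, and each borders at most two runs. By the choice of $\delta_j$, every $l<s_{j+1}$ with $d_l>0$ now satisfies
$$\Delta_l<\theta_jd_l+2^{-j-1}d_l=\theta_{j+1}d_l.$$
The other increments below $s_{j+1}$ are zero.

Thirdly, at each $l<s_{j+1}$ with $d_l>0$, raise $\Delta_l$ to $\theta_{j+1}d_l$. Call the result $\mu_{j+1}$.

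There are at most $2s_{j+1}+1$ operations, and all have $s_1\leqslant k\leqslant k'\leqslant s_{j+1}$. Thus (a) is preserved exactly. For small $\zeta$, the accumulated errors preserve the finitely many strict inequalities used above and are less than $\delta_{j+1}$. This gives (b) and (c) for $j+1$.

As for (d), each operation increases $\kappa_i$, $i\geqslant j+1$, by at most $11^{s_{i+1}}\zeta^{s_i+1}$, by (6). It increases $\Delta_{s_i}$, $i>j+1$, by at most $\zeta^{s_i+1}$. By (7), both amounts are at most $(11^K\zeta/\beta)^{s_i+1}b_i$. Hence (d) also persists when $\zeta$ is small, and the induction is complete.

By (a)–(d) and the first inequality in Lemma 2,
$$\|\mu_j\|=\sum_l\Delta_l(\mu_j)\leqslant\sum_{l<s_j}(d_l+\delta_j)+\sum_{i\geqslant j}\{\Delta_{s_i}(\mu_j)+2\kappa_i(\mu_j)\}\leqslant1+s_j\delta_j\leqslant2.$$
Each operation adds mass only at new densities, so $\|\mu_{j'}-\mu_j\|=\|\mu_{j'}\|-\|\mu_j\|$ for $j'>j$. Therefore $\mu_j$ converges in norm to a discrete signed measure $\mu$. Properties (a) and (b) give $\mu(\mathbb F)=0$ and $\Delta_l(\mu)=d_l$ for all $l$, and consequently $\|\mu\|=1$. □

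The utility can also be made continuous in $g$. If $q\geqslant2k'+2$ in every use of Lemma 3, any two atoms $f,g$ of this prior satisfy $\int\min(f,g)\,\mathrm d\lambda\leqslant1/2$. The support is then closed and discrete, and the utility extends from it to a bounded continuous function on $\mathbb F$.

## 3. Illustrative examples

In the first two examples $\lambda$ is non-atomic. The third shows the role of the densities.

### 3.1. Useful observations

Let $S=\{n\geqslant1:U(n)>U(n-1)\}$. If $S$ is finite, Theorem 1 forces $S\subset\{1\}$. An infinite set $S=\{n_1<n_2<\cdots\}$ occurs if and only if
$$\sup_jn_{j+1}/n_j<\infty.$$
Indeed, (1) requires $S$ to meet every interval $(n,Kn]$. Conversely, if the ratios are bounded, then
$$r_n=\sum_{m\in S,\ m>n}m^{-2}\tag{8}$$
satisfies (1) for large $K$.

### 3.2. Rates of convergence

Each of the sequences $1/\log(n+2)$, $(n+1)^{-\alpha}$ with $\alpha>0$, $\mathrm e^{-\sqrt n}$ and $\mathrm e^{-n}$ is a regret sequence, whereas $1/n!$ is not.

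Condition (1) is not determined by the rate, however. The very slow sequence with $r_0=1$ and $r_n=1/j$ for $j!\leqslant n<(j+1)!$ violates it. Interpolating this sequence linearly between successive factorials gives an asymptotically equivalent sequence that satisfies it.

### 3.3. Undominated models

If the sampling distributions need not have densities with respect to a common $\sigma$-finite measure, every non-increasing null sequence occurs. Assume $r_0>0$. Draw $k$ with probability $d_k=(r_k-r_{k+1})/r_0$, and take a finite field with more than $k+2$ elements. Let a fair coin select $c$ from two fixed non-zero elements. Draw independent uniform polynomials $\pi_1,\pi_2,\ldots$ of degree $k$ with leading coefficient $c$.

One observation consists of $k$ and the sequence $(T_j,\pi_j(T_j))_{j\geqslant1}$, with independent uniform $T_j$. Up to $k$ observations carry no information about $c$. With $k+1$ observations, almost surely some $j$ has $k+1$ distinct abscissae, and $c$ is determined. Utility $2r_0$ for guessing $c$ therefore gives regret $r_0\sum_{k\geqslant n}d_k=r_n$.

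## 4. Priors with full Hellinger support

Under full support, densities calling for different actions can be arbitrarily close, and the factor $11^N$ in Lemma 2 becomes too expensive. Short intervals can be flattened more cheaply.

**Lemma 4.** *For every finite set $\mathcal G$ of densities of finite depth there are $\varrho\in(0,1)$ and $N_0$ such that*
$$\kappa_{n,N}(\mu)\leqslant\|\mu\|\,\mathrm e^{-\varrho N}$$
*whenever $\mu$ is carried by $\mathcal G$, $N\geqslant N_0$ and $(1-\varrho)N\leqslant n\leqslant N$.*

**Proof.** Assume $|\mathcal G|\geqslant2$, since otherwise $\kappa_{n,N}=0$. By avoiding finitely many hyperplanes, choose a function $z$ of finite depth, with values in some set $\{0,\ldots,M\}$, whose means $z_g$, $g\in\mathcal G$, are distinct. Let $t_1,\ldots,t_p$ be the midpoints of consecutive means, and let $4\delta$ be the least distance from a midpoint to a mean. Choose $a:\mathbb R\to\{-1,1\}$, constant on each open interval determined by the midpoints, with $a(z_g)\mu\{g\}\geqslant0$ for all $g$.

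Put $Z_l=z(x_1)+\cdots+z(x_l)$, and note that $|Z_N-NZ_n/n|\leqslant M(N-n)$. For each $i$, take a set $\Sigma_i$ of $R_i\leqslant2M(N-n)+4$ consecutive integers that includes all integers within $M(N-n)+1$ of $Nt_i$. Arrange that $R_i$ is odd exactly when $a$ changes sign at $t_i$. For small $\varrho$ and large $N$, the set $\Sigma_i$ lies within $\delta N$ of $Nt_i$. Moreover,
$$a(Z_n/n)=a(Z_N/N)\qquad\text{if }Z_N\notin\textstyle\bigcup_i\Sigma_i.\tag{9}$$

Fix $g\in\mathcal G$. Define $\xi_i(u)=u-\min\Sigma_i$ if $t_i>z_g$, and $\xi_i(u)=\max\Sigma_i-u$ otherwise. Let $\gamma=\delta/(pM)^2\leqslant1$. Writing $R=R_i$, set for $1\leqslant k\leqslant R$
$$y_k=1+\gamma\Big(1+\frac kR\Big),\qquad\alpha_k=\prod_{j\ne k}\frac{1-y_j}{y_k-y_j},\qquad F_i(u)=1-\sum_{k=1}^R\alpha_ky_k^{\xi_i(u)}.$$
Lagrange interpolation gives $\sum_k\alpha_ky_k^j=1$ for $0\leqslant j<R$, so $F_i$ vanishes on $\Sigma_i$. Also,
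$$\sum_k|\alpha_k|\leqslant\sum_k\frac{(2R)^{R-1}}{(k-1)!\,(R-k)!}\leqslant(4\mathrm e)^R.$$

A non-zero real exponential sum with $R+1$ terms has at most $R$ real zeros, counted with multiplicity. Thus the zeros of $F_i$ are exactly the points of $\Sigma_i$, and they are simple. Since $F_i\to1$ as $\xi_i\to-\infty$, it is positive on the side of $\Sigma_i$ containing $Nz_g$. Consequently $G_g=\prod_iF_i$ vanishes on $\bigcup_i\Sigma_i$ and has sign $a(z_g)a(u/N)$ at every other integer $u$.

On expansion, $G_g-1$ is a linear combination of functions $\exp\{\sum_{i\in J}\beta_i\xi_i\}$, with $J\neq\varnothing$ and $\gamma/2\leqslant\beta_i\leqslant2\gamma$. Its coefficients have total absolute value at most $12^{R_1+\cdots+R_p}$. Each product
$$g^{\otimes N}\exp\Big\{\sum_{i\in J}\beta_i\xi_i(Z_N)\Big\}$$
is a multiple of $h^{\otimes N}$, where $h$ is an exponential tilt of $g$ and has finite depth. The multiple is the integral of the product. Since $\xi_i(Nz_g)\leqslant-3\delta N$, Hoeffding's lemma bounds it by
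$$\exp\{-\tfrac32\gamma\delta N+\tfrac18N(2p\gamma M)^2\}=\mathrm e^{-\gamma\delta N}.$$

Summing over $g$, we obtain a simple $\nu$ with
$$m_N(\mu+\nu)=\sum_g\mu\{g\}\,g^{\otimes N}G_g(Z_N),\qquad\|\nu\|\leqslant\|\mu\|\,12^{p(2M\varrho N+4)}\mathrm e^{-\gamma\delta N}.$$
By (9) and the signs of the $G_g$, we have $a(Z_n/n)\,m_N(\mu+\nu)\geqslant0$ everywhere. Hence $v_n(\mu+\nu)=v_N(\mu+\nu)$. A small $\varrho$ and a large $N_0$, depending only on $\mathcal G$, give the stated bound. □

**Theorem 2.** *Let $\lambda$ be non-atomic, and let $(r_n)_{n\geqslant0}$ be non-increasing with limit zero and $r_0>0$. It is the regret sequence of a finite decision problem whose prior has full Hellinger support, and in which $a\mapsto U(a,\tilde g)$ almost surely has a unique maximizer, if and only if (2) holds. The problem can be taken to be of the form given in Theorem 1.*

**Proof.** For necessity, let $O_a$ be the set of densities for which $a$ is the unique best action, and let $C_a$ be the support of $\Pi(\cdot\cap O_a)$. These closed sets cover the connected space $\mathbb F$. At least two are non-empty, because $r_0>0$. So some $g$ lies in $C_a\cap C_b$ with $a\ne b$.

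With positive probability, $f_a\in O_b$, all the other $f_c$ lie in $O_a$, and all of these densities lie in any prescribed neighbourhood of $g$. Hence $\omega^*=1$. Given $\varepsilon>0$, choose $t\in(1,1+\varepsilon)$ such that $\binom{\lceil tn\rceil}n\leqslant\mathrm e^{\varepsilon n/2}$ for large $n$. Lemma 1 then gives (2).

Conversely, (2) implies that every $r_n$ is positive. A diagonal argument provides positive numbers $\varepsilon_n\to0$, possibly large for small $n$, with
$$r_n-r_{\lceil(1+\varepsilon_n)n\rceil}\geqslant\mathrm e^{-\varepsilon_nn}\qquad(n\geqslant1).$$
Select $(s_j)$ as in the proof of Theorem 1, using $\lceil(1+\varepsilon_n)n\rceil$ in place of $Kn$. Then
$$s_{j+1}/s_j\to1,\qquad b_j^{1/s_j}\to1.\tag{10}$$
These imply (7) for suitable $K$ and $\beta$. We run the same induction, with one additional operation at the start of each step.

Let $(V_j)$ be a countable base of $L_1$ balls of $\mathbb F$. Densities of finite depth are dense, so $V_j$ contains a non-trivial segment of them. On this segment take distinct equally spaced points $g_0,\ldots,g_{s_1+1}$ outside the support of $\mu_j$, and put
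$$\chi=\sum_{i=0}^{s_1+1}(-1)^i\binom{s_1+1}i\delta_{g_i}.$$
As $g_i^{\otimes l}$ is a polynomial of degree at most $l$ in $i$, we have $m_l(\chi)=0$ for $l\leqslant s_1$.

We claim that $\mu_j+w\chi$ satisfies (a)–(d) for small $w>0$. For $0<w\leqslant1$, these measures have bounded norms and are carried by one finite set. By (10), Lemma 4 and the bound $\Delta_l\leqslant2\kappa_{l,l+1}$, both $\kappa_i$ and $\Delta_{s_i}$ are at most $b_i/2$ for all $i\geqslant i_0$, where $i_0$ does not depend on $w$. What remains of (b)–(d) is a finite collection of strict inequalities, and these persist by continuity. This proves the claim.

Replace $\mu_j$ by $\mu_j+w\chi$ and proceed as before. Mass is again added only at new densities, so the measures converge in norm to a signed measure $\mu$ with the required increments. The atoms placed in $V_j$ are never altered. Thus $|\mu|$ has full Hellinger support. In the associated testing problem the best action is unique. □

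The necessity argument needs only a connected Hellinger support. It therefore applies, for instance, to the Pólya trees of Lijoi *et al.* (2004, Section 3.2).

Applying Theorem 2 to (8) shows that, in its setting, an infinite set $S=\{n_1<n_2<\cdots\}$ is the set of useful observations of some problem if and only if $n_{j+1}/n_j\to1$. The squares and the primes are possible, and the powers of 2 are not. Likewise, the regret $\mathrm e^{-\sqrt n}$ remains possible, and $\mathrm e^{-n}$ does not.

## 5. Discussion

In undominated models, monotonicity and Doob's theorem are all that can be said about the expected utility of a finite decision problem. Under a prior on densities, either one observation is as good as complete information, or expected utility must grow by at least an exponentially small amount whenever the sample size is multiplied by a certain fixed factor. With full Hellinger support, an almost surely unique best action and $r_0>0$, every factor greater than 1 eventually suffices. For non-atomic $\lambda$, Theorems 1 and 2 show that (1) and (2) exhaust the restrictions.

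The constructions use unboundedly many digits of each observation, and densities that are not uniformly bounded. We do not know the corresponding characterizations for a countable sample space or for uniformly bounded densities. Condition (1) remains necessary in both cases when $r_1>0$.

## References

Barron, A., Schervish, M.J. and Wasserman, L. (1999) The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, **27**, 536–561.

Campbell, S. and Engelund, K.K. (2026) Embedding martingale diffusions as binary posteriors in sequential inference. arXiv:2607.20373.

Chernoff, H. (1952) A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, **23**, 493–507.

Devroye, L. (1983) On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrscheinlichkeitstheorie Verw. Geb.*, **62**, 475–483.

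Doob, J.L. (1949) Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pp. 23–27. Paris: CNRS.

Janson, S., Konstantopoulos, T. and Yuan, L. (2016) On a representation theorem for finitely exchangeable random vectors. *J. Math. Anal. Appl.*, **442**, 703–714.

Johnson, B.R. and Truax, D.R. (1974) Asymptotic behavior of Bayes tests and Bayes risk. *Ann. Statist.*, **2**, 278–294.

Kechris, A.S. (1995) *Classical Descriptive Set Theory*. New York: Springer.

Kerns, G.J. and Székely, G.J. (2006) De Finetti's theorem for abstract finite exchangeable sequences. *J. Theoret. Probab.*, **19**, 589–608.

Le Cam, L. (1974) On the information contained in additional observations. *Ann. Statist.*, **2**, 630–649.

Lijoi, A., Prünster, I. and Walker, S.G. (2004) Extending Doob's consistency theorem to nonparametric densities. *Bernoulli*, **10**, 651–663.

Mammen, E. (1986) The statistical information contained in additional observations. *Ann. Statist.*, **14**, 665–678.

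Moscarini, G. and Smith, L. (2002) The law of large demand for information. *Econometrica*, **70**, 2351–2366.

Radner, R. and Stiglitz, J.E. (1984) A nonconcavity in the value of information. In M. Boyer and R.E. Kihlstrom (eds), *Bayesian Models in Economic Theory*, pp. 33–52. Amsterdam: North-Holland.

Raiffa, H. and Schlaifer, R. (1961) *Applied Statistical Decision Theory*. Boston: Harvard University.

Shamir, A. (1979) How to share a secret. *Comm. ACM*, **22**, 612–613.
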